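# Log-determinant irrepresentability implies Lasso irrepresentability, and the Lasso is optimal among convex neighborhood selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a sparse concentration matrix can be estimated jointly, by the $\ell_1$-penalized log-determinant program, or node by node, by the Lasso. Each method needs an irrepresentability condition, and Ravikumar, Wainwright, Raskutti and Yu asked whether one condition implies the other. Our first result answers this question: for every positive definite covariance matrix, the log-determinant condition implies the Lasso condition at every node, with the same incoherence parameter.

Our second result identifies the worst-case limit of convex neighborhood selection. Consider a node with at most $k\ge3$ neighbors in a standardized Gaussian model, and let
$$\kappa_k=\frac{\sqrt{k+1}+1}{\sqrt{k+1}-1}.$$
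If the condition number is below $\kappa_k$, the Lasso recovers the neighborhood from $O(\log p)$ samples. Above $\kappa_k$, no smooth convex loss combined with a symmetric or separable convex penalty is consistent with strict dual feasibility. This holds at every sample size if the loss ignores variables whose coefficient is zero, and for $n=o(p)$ for every permutation-invariant $M$-estimator. The barrier does not apply to joint estimation: the log-determinant loss with a suitable convex penalty recovers the same graphs from $O(\log p)$ samples.

## 1 Introduction

When the dimension $p$ is large relative to the sample size $n$, learning the dependence structure of a random vector requires a structural assumption. For Gaussian vectors, a natural one is sparsity of the concentration matrix $\Theta=\Sigma^{-1}$, whose nonzero entries are the edges of the conditional independence graph. Two convex programs are standard for recovering this graph. Neighborhood selection [14] runs a Lasso regression at each node. The $\ell_1$-penalized log-determinant program, or graphical Lasso [6, 21], estimates the whole matrix at once.

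Both methods need an irrepresentability condition. For the Lasso it concerns $\Sigma$ [14, 20, 24]. For the log-determinant program, Ravikumar, Wainwright, Raskutti and Yu [18] identified a condition on the Hessian $\Sigma\otimes\Sigma$. Building on Meinshausen [13], they gave two examples in which the Lasso condition holds and theirs fails, and they left open whether their condition is always the stronger one. Later comparisons with score matching [11] and with a partial correlation penalty [2] evaluate the conditions on particular graphs. We know of no general answer.

Behind this comparison lies a broader question: is irrepresentability an accident of these two criteria, which a better convex criterion would avoid? Necessary conditions are known for the elastic net [9] and the group Lasso [1], and Lee, Sun and Taylor [10] derive one for a given smooth loss and geometrically decomposable penalty. Each of these conditions depends on the estimator, so none excludes a better estimator. Lower bounds for whole classes of penalties [4, 19, 23] keep the squared loss and concern estimation or prediction error. On the positive side, irrepresentability can be avoided by a second thresholding stage [3, 15] or by nonconvex penalties [12].

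This paper addresses both questions. Theorem 1 shows that the log-determinant condition always implies the Lasso condition. Theorem 2 shows that, in the worst case over models with a given degree and condition number, no choice of smooth convex regression loss and symmetric or separable convex penalty improves on the Lasso. The comparison between the two approaches therefore has two sides. With the $\ell_1$ penalty, neighborhood selection needs the weaker condition. With the best convex penalty, joint estimation recovers graphs that convex neighborhood selection cannot.

The proof of Theorem 1 reads irrepresentability as a maximum principle and applies it to rank-one matrices. The proof of Theorem 2 uses a singular distribution in which a node has two disjoint, equally valid neighborhoods. Such distributions are the classical obstruction to identifiability [5], but ours lies outside the model class. Optimality in a convex program can be checked one excluded variable at a time, and each such check sees only a well-conditioned marginal.

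Section 2 sets up the problem, and Section 3 states the results. Section 4 contains the main proofs, with supporting arguments in the appendices. Section 5 discusses what remains open.

**Notation.** For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix, $|||\cdot|||_\infty$ is the largest absolute row sum. We write $\mathbb R^A$ for the vectors supported on $A$, and $e_j$ for the coordinate vectors. The sample covariance of $n$ i.i.d. observations is $\widehat\Sigma$. A maximum over an empty set is zero. Events defined through an estimator are assumed measurable.

## 2 Background and problem set-up

### 2.1 Two irrepresentability conditions

Let $\Sigma\succ0$ be indexed by $V=\{1,\dots,p\}$, and put $\Theta=\Sigma^{-1}$ and $\Gamma=\Sigma\otimes\Sigma$. Let $S=\{(i,j):\Theta_{ij}\ne0\}$, a set of ordered pairs that contains the diagonal. The closed and open neighborhoods of $j$ are
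$$T_j=\{i:(i,j)\in S\},\qquad N_j=T_j\setminus\{j\}.$$
Set $d=\max_j|T_j|$, and let $\theta_{\min}$ be the smallest modulus of a nonzero off-diagonal entry of $\Theta$. Define
$$\mu_{\rm LD}=|||\Gamma_{S^cS}(\Gamma_{SS})^{-1}|||_\infty,\qquad 
\mu_{\rm NS}=\max_j\max_{a\notin T_j}\|\Sigma_{aN_j}(\Sigma_{N_jN_j})^{-1}\|_1 .$$
Assumption 1 of [18] is $\mu_{\rm LD}\le1-\alpha$ for some $\alpha\in(0,1]$. Its analog for neighborhood selection is $\mu_{\rm NS}\le1-\alpha$. The bounds in [18] also involve $K_\Gamma=|||(\Gamma_{SS})^{-1}|||_\infty$ and $K_\Sigma=|||\Sigma|||_\infty$.

### 2.2 Convex neighborhood selectors

Call the target node $Y$ and the other nodes $X_1,\dots,X_{p-1}$. The neighborhood $N$ of $Y$ is the support of its population regression vector $\beta^*$. The data are $D=(y_t,x_t)_{t\le n}$.

**Definition 1.** A *convex selector* minimizes $F(\beta)=\mathcal L(\beta;D)+R(\beta)$ over $\mathbb R^{p-1}$, where:

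- For every $D$, the loss $\mathcal L(\cdot\,;D)$ is convex, and is the sum of a differentiable function and a term $\sum_jw_j(D)|\beta_j|$ with $w_j(D)\ge0$.
- The penalty $R$ is a nonrandom convex function with values in $(-\infty,\infty]$.

Both may depend arbitrarily on $n$ and $p$. We use three further terms.

- The penalty is *regular* if it is invariant under permutations of the coordinates, or has the form $\sum_jr_j(\beta_j)$ with $r_j(0)=0$.
- The selector is *local* if $\mathcal L(\beta;D)$ depends only on $\beta$ and on the observations of $Y$ and of those $X_j$ with $\beta_j\ne0$.
- The selector is a *symmetric $M$-estimator* if $\mathcal L(\beta;D)=\sum_t\ell(\beta;y_t,x_t)$, where $\ell$ is unchanged when the same permutation is applied to $\beta$ and $x$.

Local selectors include every differentiable convex function of the fitted values, additive over observations or not. They also allow standardization of the columns and $\ell_1$ weights computed from marginal correlations. Regular penalties include the elastic net, sorted $\ell_1$ norms, and sign or box constraints. Symmetric $M$-estimators are the label-invariant estimators in the usual regularized framework [17]. Their loss may use all coordinates of an observation, whatever the support of $\beta$.

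**Definition 2.** A selector *succeeds* on $D$ if there are $\widehat\beta$ and $\eta>0$ with $F(\widehat\beta)<\infty$, $\operatorname{sign}\widehat\beta=\operatorname{sign}\beta^*$, and
$$F(\gamma)\ge F(\widehat\beta)+\eta\|\gamma_{N^c}\|_1\quad\text{for all }\gamma.\tag{1}$$

For the Lasso, (1) is strict dual feasibility, the property established by primal-dual witness proofs [18, 20]. The margin $\eta$ may depend on the data and may be arbitrarily small.

## 3 Main results and some consequences

### 3.1 Comparison of the two conditions

**Theorem 1.** *Let $\Sigma\succ0$ satisfy $\mu_{\rm LD}<1$. Then*
$$\mu_{\rm NS}\le\mu_{\rm LD},\qquad\text{and}\qquad |||(\Sigma_{T_jT_j})^{-1}|||_\infty\le K_\Gamma\,\Sigma_{jj}\quad\text{for all }j.$$

No assumption is made on the graph, the spectrum or the variances. The last point matters because neither condition is invariant under rescaling of the variables.

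**Corollary 1.** *Suppose $\mu_{\rm LD}\le1-\alpha$, and let $\bar\sigma=\max_j\Sigma_{jj}$. There is $c=c(\alpha,K_\Gamma,\bar\sigma)>0$ with the following property. If $\delta>0$ and*
$$\|\widehat\Sigma-\Sigma\|_\infty\le\delta\le c\min\{1/d,\theta_{\min}\},$$
*then the Lasso with $\lambda=8K_\Gamma\bar\sigma^2\delta/\alpha$ succeeds at every node.*

Thus, up to constants, neighborhood selection inherits the model selection guarantee of [18, Theorem 2] under any tail condition, and it does not need a bound on $K_\Sigma$.

#### 3.1.1 Illustration: diamond graphs

Suppose that $\{i,j\}$ is the only missing edge. Let $N=V\setminus\{i,j\}$, and let $u,v$ be the regression vectors of $X_i,X_j$ on $X_N$. For $E=\Sigma\Delta\Sigma$, the equation $\Delta_{ij}=0$ reads
$$E_{ij}=u^TE_{Nj}+E_{iN}v-u^TE_{NN}v.\tag{2}$$
Hence
$$\mu_{\rm LD}=\|u\|_1+\|v\|_1+\|u\|_1\|v\|_1,\qquad \mu_{\rm NS}=\max\{\|u\|_1,\|v\|_1\}.$$
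So the implication in Theorem 1 is strict, and letting $u\to0$ shows that the inequality is sharp.

Both conditions are uniform over sign patterns. Their sign-specific versions are incomparable. Let $X_2,X_3$ have unit variances and correlation $1/2$, and let each of $X_1,X_4$ equal $2X_2+2X_3$ plus independent noise of variance $16$. All five edge entries of $\Theta$ are negative. Substituting $-1$ on the edges and $0$ on the diagonal into (2) gives the signed log-determinant quantity $-4-4+8=0$, whereas the signed Lasso quantity is $4$. The example of [13] goes the other way.

### 3.2 A sharp threshold for convex neighborhood selection

Let $\mathcal M_p(k,\kappa,\theta)$ be the set of centered Gaussian laws of $(Y,X_1,\dots,X_{p-1})$ with unit variances and condition number at most $\kappa$, for which $\beta^*$ has at most $k$ nonzero entries, each of modulus at least $\theta$.

**Theorem 2.** *Let $k\ge3$ and $\kappa_k=(\sqrt{k+1}+1)/(\sqrt{k+1}-1)$.*

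*(a) If $\kappa<\kappa_k$ and $\theta>0$, there are $\lambda,c>0$, depending only on $(k,\kappa,\theta)$, such that the Lasso succeeds with probability at least $1-4p^2e^{-cn}$ under every law in $\mathcal M_p(k,\kappa,\theta)$.*

*If $\kappa>\kappa_k$, there are $\theta,C>0$, depending only on $(k,\kappa)$, such that the following hold for all $p\ge2k+1$ and $n\ge1$.*

*(b) Every local convex selector with a regular penalty fails with probability at least $1/(2k)$ under some law in $\mathcal M_p(k,\kappa,\theta)$.*

*(c) Every symmetric $M$-estimator with a regular penalty fails with probability at least $1/(2k)-C\sqrt{n/p}$ under some law in $\mathcal M_p(k,\kappa,\theta)$.*

*In (b) and (c), the law is one of $2k$ relabelings of a single model.*

For three neighbors the threshold is $\kappa_3=3$, and $\kappa_k=1+2/\sqrt k+O(1/k)$ for large $k$. Part (a) combines standard arguments. Its hypothesis is $(\kappa-1)/(\kappa+1)<1/\sqrt{k+1}$, the constant known as the sharp restricted isometry bound for orthogonal matching pursuit [16]. The new assertions are (b) and (c). They apply even if the loss, penalty and tuning are designed with knowledge of everything except the labels, and they do not assume that $\widehat\beta$ is close to $\beta^*$.

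At a larger condition number, regularity of the penalty can be dropped.

**Proposition 1.** *For all $p\ge5$ and $n\ge1$, every local convex selector, with an arbitrary convex penalty, fails with probability at least $1/16$ under some law in $\mathcal M_p(2,16,1/2)$.*

The failure is also not confined to exceptional parameter values. For $|A|=k$ and $j\notin A$, let $\mathcal G_{A,j}$ be the family of nondegenerate centered Gaussian laws with $Y\perp X_j\mid X_A$, in which all variables other than $(Y,X_A,X_j)$ are independent standard normals. Parametrize it by $\operatorname{cov}(X_A,X_j)$, the vector $\beta^*_A$ and the noise variance.

**Corollary 2.** *Fix $k\ge3$, $\kappa>\kappa_k$ and $p\ge2k+1$. For each $n$, choose a local convex selector with a regular penalty. Then some $\mathcal G_{A,j}$ contains a set of positive Lebesgue measure on which the condition number is below $\kappa$ and $\limsup_n\mathbb P(\text{failure})\ge1/(2k)$.*

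### 3.3 Joint versus neighborhood-based selection

Fix $k\ge3$ and $\kappa>\kappa_k$. Let $\mathcal B_m$ consist of the laws on $p=m(2k+1)$ variables formed from $m$ independent blocks, each being one of the $2k$ laws of Theorem 2(b) in dimension $2k+1$.

**Corollary 3.** *(a) Assign to each node a local convex selector with a regular penalty. For every $n$, there is a law in $\mathcal B_m$ under which they all succeed with probability at most $(1-\frac1{2k})^m$.*

*(b) There is a nonrandom convex penalty $R$, invariant under relabeling of the nodes, such that*
$$\arg\min_{\Omega\succ0}\big\{\operatorname{tr}(\widehat\Sigma\Omega)-\log\det\Omega+R(\Omega)\big\}$$
*has the sign pattern of $\Theta$ with probability at least $1-4p^2e^{-cn}$ under every law in $\mathcal B_m$. Here $c=c(k,\kappa)>0$.*

Part (b) adapts an idea of Loh and Wainwright [12]: on a spectrally bounded set, the curvature of the log-determinant absorbs a concave penalty.

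## 4 Proofs of main results

### 4.1 A maximum principle

For $T\subseteq V$ and $S_0\subseteq V\times V$, define
$$\mathcal X(T)=\{\Sigma z:z\in\mathbb R^T\},\qquad \mathcal W(S_0)=\{\Sigma\Delta\Sigma:\Delta\text{ supported on }S_0\},$$
where $\Delta$ need not be symmetric. Principal submatrices of $\Sigma$ and $\Gamma$ are invertible. So the entries on $T$ of a vector in $\mathcal X(T)$ can be prescribed arbitrarily, and they determine the vector. The same holds for the entries on $S_0$ of a matrix in $\mathcal W(S_0)$.

In particular, every $E\in\mathcal W(S)$ satisfies $E_{S^c}=\Gamma_{S^cS}(\Gamma_{SS})^{-1}E_S$, so
$$\|E_{S^c}\|_\infty\le\mu_{\rm LD}\|E_S\|_\infty.\tag{3}$$
When $\mu_{\rm LD}<1$, this gives the following principle.

> **(MP)** Every entry of largest modulus of a nonzero $E\in\mathcal W(S)$ lies in $S$.

Call a node $j$ *good* if $\|\Sigma_{aT_j}(\Sigma_{T_jT_j})^{-1}\|_1<1$ for all $a\notin T_j$.

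**Lemma 1 (Rank-one matrices).** *Assume (MP), and let $j$ be good. If $xy^T\in\mathcal W(S)$ and $y_j=\|y\|_\infty=1$, then $x\in\mathcal X(T_j)$.*

*Proof.* Write $T=T_j$ and $P=\Sigma_{VT}(\Sigma_{TT})^{-1}$. Let $m_a$ be the $\ell_1$ norm of row $a$ of $P$, so $m_a<1$ for $a\notin T$. The vector $r=x-Px_T$ vanishes on $T$. Suppose that $r\ne0$. After multiplying $x$ by a scalar, we may assume that
$$|r_a|\le1-m_a\ \text{ for all }a\notin T,\qquad r_{a^*}=1-m_{a^*}\ \text{ for some }a^*\notin T.$$

Let $S_0=S\cap(T\times V)$, which contains $T\times\{j\}$. Choose $G\in\mathcal W(S_0)$ so that $E=xy^T+G$ satisfies $E_{bj}=\operatorname{sign}(P_{a^*b})$ for $b\in T$ and vanishes on the rest of $S_0$. Then $E\in\mathcal W(S)$. The columns of $G$ lie in $\mathcal X(T)$, so
$$E=PE_{TV}+ry^T.\tag{4}$$

Put $M=\|E_{TV}\|_\infty$. By (4), every entry in a row $a\notin T$ has modulus at most $m_aM+1-m_a$. If $M>1$, then $\|E\|_\infty=M$ is attained in $T\times V$, and hence in $S_0$ by (MP). This is impossible, since the entries on $S_0$ have modulus at most one. Therefore $M\le1$ and $\|E\|_\infty\le1$.

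However, (4) gives $E_{a^*j}=m_{a^*}+(1-m_{a^*})=1$, and $(a^*,j)\notin S$. This contradicts (MP). ∎

### 4.2 Proof of Theorem 1

*Step 1: test matrices.* Fix $j$ and let $J=\{l:T_l\supseteq T_j\}$. Then $j\in J$ and $T_j\times J\subseteq S$. Let $y\in\mathcal X(J)$ agree with $e_j$ on $J$. We have
$$xy^T\in\mathcal W(S)\quad\text{for all }x\in\mathcal X(T_j).\tag{5}$$
Let $l=l(j)$ be a coordinate at which $|y|$ is largest. Since $y_j=1$ and $y$ vanishes on $J\setminus\{j\}$, either $l=j$ or $l\notin J$. By (5) and (MP),
$$\text{every nonzero }x\in\mathcal X(T_j)\text{ attains its largest modulus only on }T_l.\tag{6}$$
We draw two conclusions.

(i) *If $l=j$, then $j$ is good.* Given $a\notin T_j$, choose $x\in\mathcal X(T_j)$ with entries $\pm1$ on $T_j$ such that
$$x_a=\|\Sigma_{aT_j}(\Sigma_{T_jT_j})^{-1}\|_1.\tag{7}$$
Then $x_a<1$ by (6).

(ii) *If $l\ne j$, then $l$ is not good.* Otherwise Lemma 1, applied to node $l$ and the vector $y/y_l$, gives $\mathcal X(T_j)\subseteq\mathcal X(T_l)$. This means $T_j\subseteq T_l$, contrary to $l\notin J$.

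*Step 2: every node is good.* Suppose not. Among the nodes that are not good, choose $j$ to maximize $(|T_j|,\det\Sigma_{T_jT_j})$ in lexicographic order. By (i) and (ii), the node $l=l(j)$ lies outside $J$ and is not good. Write $T=T_j$ and $U=T_l$, so $U\ne T$. By (6),
$$\|\Sigma_{TT}z\|_\infty\le\|\Sigma_{UT}z\|_\infty\quad\text{for all }z.$$
Thus $\Sigma_{UT}$ is injective and $|U|\ge|T|$. The choice of $j$ forces $|U|=|T|$. Then $|||\Sigma_{TT}(\Sigma_{UT})^{-1}|||_\infty\le1$, so this matrix has determinant of modulus at most one. Hence
$$\det\Sigma_{TT}\le|\det\Sigma_{UT}|<(\det\Sigma_{TT}\det\Sigma_{UU})^{1/2}.$$
The strict inequality holds because $T\neq U$ and the compound matrix formed by all minors of $\Sigma$ of order $|T|$ is positive definite. Therefore $\det\Sigma_{UU}>\det\Sigma_{TT}$, contradicting the choice of $j$.

*Step 3: the constants.* By Step 2 and (ii), we have $l(j)=j$ for every $j$, so $\|y\|_\infty=y_j=1$. Write $T=T_j$. By (6), $\|x\|_\infty=\|x_T\|_\infty$ for $x\in\mathcal X(T)$. Applying (3) to $E=xy^T$, with $x$ as in (7), gives
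$$\|\Sigma_{aT}(\Sigma_{TT})^{-1}\|_1=E_{aj}\le\mu_{\rm LD}.$$
The vector $e_j=\Sigma\Theta e_j$ belongs to $\mathcal X(T)$, so the $j$th entry of $\Sigma_{aT}(\Sigma_{TT})^{-1}$ is zero. Its other entries therefore solve the normal equations on $N_j$, and equal $\Sigma_{aN_j}(\Sigma_{N_jN_j})^{-1}$. This proves $\mu_{\rm NS}\le\mu_{\rm LD}$.

Finally, let $x\in\mathcal X(T)$ be arbitrary. The matrix $\Delta=(\Theta x)(\Theta y)^T$ satisfies $\Delta_S=(\Gamma_{SS})^{-1}(xy^T)_S$, so $\|\Delta\|_\infty\le K_\Gamma\|x_T\|_\infty$. Moreover,
$$(\Theta x)_T=(\Sigma_{TT})^{-1}x_T,\qquad(\Theta y)_j=[(\Sigma_{JJ})^{-1}]_{jj}\ge1/\Sigma_{jj}.$$
Reading off column $j$ of $\Delta$ gives the second claim. ∎

### 4.3 An exchange lemma

For $j\notin A$, let $\mathcal E(A,j)$ be the following event. The function $F$ attains a finite minimum $f_A$ over $\mathbb R^A$ at a vector whose entries on $A$ are positive, and for some $\eta>0$,
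$$F(\gamma)\ge f_A+\eta|\gamma_j|\quad\text{for all }\gamma\in\mathbb R^{A\cup\{j\}}.\tag{8}$$
If $\beta^*$ is positive on its support $A$, then success implies $\mathcal E(A,j)$.

From now on, fix disjoint sets $A,B$ of size $k$, and let
$$\mathcal I=\{(A,j):j\in B\}\cup\{(B,j):j\in A\}.$$

**Lemma 2 (Exchange).** *For a convex selector with a regular penalty, no data set belongs to all $2k$ events $\mathcal E(\iota)$, $\iota\in\mathcal I$.*

*Proof.* Suppose that one does. Let $\beta$ and $\beta'$ be positive minimizers over $\mathbb R^A$ and $\mathbb R^B$. Let $g$ be the vector of right partial derivatives of $\mathcal L$ at $\beta$. On the nonnegative orthant, $\mathcal L$ agrees with a differentiable function. So for $\gamma\ge0$, its derivative at $\beta$ in the direction $\gamma-\beta$ is $g^T(\gamma-\beta)$. Define
$$\Phi(\gamma)=g^T(\gamma-\beta)+R(\gamma)-R(\beta).$$
Convexity of $\mathcal L$ gives
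$$F(\gamma)-F(\beta)\ge\Phi(\gamma)\quad\text{for }\gamma\ge0.\tag{9}$$
Next apply (8) at $\beta+t(\gamma-\beta)$, use convexity of $R$, divide by $t$ and let $t\downarrow0$. With $\eta$ the smallest of the $k$ margins, this yields
$$\Phi(\gamma)\ge\eta\gamma_j\quad\text{for }j\in B\text{ and nonnegative }\gamma\in\mathbb R^{A\cup\{j\}}.\tag{10}$$
We claim that $\Phi(\beta')>0$.

If $R$ is separable, then
$$\Phi(\beta')=\Phi(0)+\sum_{j\in B}\Phi(\beta+\beta'_je_j),$$
which is positive by (10).

If $R$ is permutation invariant, take $a\in A$ and $j\in B$, and apply (10) to $\beta$ with coordinates $a$ and $j$ swapped. This gives $\beta_a(g_j-g_a)\ge\eta\beta_a$, so $g_j>g_a$. Now let $\gamma\in\mathbb R^A$ be a permuted copy of $\beta'$. Then $R(\gamma)=R(\beta')$ and $g^T\beta'>g^T\gamma$, so $\Phi(\beta')>\Phi(\gamma)\ge0$.

In both cases, (9) gives $F(\beta')>F(\beta)$. Interchanging $A$ and $B$ gives the opposite inequality, a contradiction. ∎

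If $\mathcal L$ is strictly convex, then (9) is strict at $\beta'$ and the proof works with $\eta=0$. For such losses, Theorem 2(b) and (c) hold for ordinary sign recovery, without the margin in (1).

### 4.4 A distribution with two neighborhoods

Let $\rho=2/((k+2)(k-1))$, and let $\theta>0$ be small. Take independent
$$U\sim N\Big(0,\frac1{k+2}\Big),\qquad \zeta_A,\zeta_B\sim N\Big(0,(1+\rho)\big(I_k-\tfrac1k\mathbf 1\mathbf 1^T\big)\Big),\qquad \xi\sim N\Big(0,1-\frac{k^2\theta^2}{k+2}\Big).$$
Set $X_a=U+\zeta_a$ for $a\in A\cup B$, and $Y=k\theta U+\xi$. Let all other variables be independent standard normals. Call this law $Q$.

All variances under $Q$ equal one. The covariance of two distinct variables is $-\rho$ within $A$ or within $B$, and $1/(k+2)$ between $A$ and $B$. The entries of $\zeta_A$ and of $\zeta_B$ sum to zero, so
$$\sum_{a\in A}X_a=\sum_{b\in B}X_b,\tag{11}$$
both sides being $kU$. Since $(X_A,X_B)$ has rank $1+2(k-1)$, this is the only linear relation among the variables.

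For $j\in B$, let $P_{A,j}$ be the law under which $(Y,X_A,X_j)$ is distributed as under $Q$, and all other variables are independent standard normals. Define $P_{B,j}$ for $j\in A$ in the same way. These $2k$ laws are relabelings of one another.

**Lemma 3.** *If $k\ge3$, $\kappa>\kappa_k$ and $\theta$ is sufficiently small, then $P_{A,j}\in\mathcal M_p(k,\kappa,\theta)$, with $\beta^*=\theta\mathbf 1_A$.*

*Proof.* The covariance of $(X_A,X_j)$ has eigenvalue $1+\rho$ on the vectors in $\mathbb R^A$ with zero sum. In the basis $(\mathbf 1_A/\sqrt k,e_j)$ of the orthogonal complement, it equals
$$\frac1{k+2}\begin{pmatrix}k&\sqrt k\\ \sqrt k&k+2\end{pmatrix},\qquad\text{with eigenvalues}\quad\lambda_\pm=\frac{k+1\pm\sqrt{k+1}}{k+2}.$$
Clearly $\lambda_-<1<1+\rho$. The inequality $1+\rho\le\lambda_+$ reduces to $\sqrt{k+1}\le k-1$, which holds for $k\ge3$. As $\theta\to0$, the condition number of $P_{A,j}$ therefore tends to $\lambda_+/\lambda_-=\kappa_k$, uniformly in $p$. Finally, $Y=\theta\sum_{a\in A}X_a+\xi$ with $\xi$ independent of $X$. ∎

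### 4.5 Proof of Theorem 2

We need two more lemmas, proved in Appendices A and B. The first is a standard primal-dual witness bound [20]. The Lasso at node $j$ minimizes $\frac12(\beta-e_j)^T\widehat\Sigma(\beta-e_j)+\lambda\|\beta\|_1$ subject to $\beta_j=0$.

**Lemma 4.** *Let a node have neighborhood $N$ and regression vector $\beta^*$. Suppose that $|N|\le k$, $|||(\Sigma_{NN})^{-1}|||_\infty\le K$, $1+\|\beta^*\|_1\le b$, and $\|\Sigma_{aN}(\Sigma_{NN})^{-1}\|_1\le1-\alpha$ for every other non-neighbor $a$. Let $\delta>0$ and $\lambda=8b\delta/\alpha$. The Lasso succeeds whenever*
$$\|\widehat\Sigma-\Sigma\|_\infty\le\delta,\qquad kK\delta\le\alpha/12,\qquad 2K\lambda<|\beta_a^*|\ \text{ for all }a\in N.$$

The second says that a symmetric $M$-estimator cannot detect the relation (11) among many independent coordinates. Let $Q_\varepsilon$ be the centered Gaussian law with covariance $(1-\varepsilon)\operatorname{cov}(Q)+\varepsilon I$.

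**Lemma 5.** *Let $\varepsilon=p^{-2}$. For every symmetric $M$-estimator and every $\iota\in\mathcal I$,*
$$|P_\iota^n(\mathcal E(\iota))-Q_\varepsilon^n(\mathcal E(\iota))|\le C(k,\theta)\sqrt{n/p}.$$

*Part (a).* Let $a\notin N$, and let $M$ be the covariance of $(X_N,X_a)$. Its spectrum lies in an interval $[l,\kappa l]$. Put $v=(\Sigma_{NN})^{-1}\Sigma_{Na}$ and $z=(-v,1)$. Then $Mz=se_a$ with $s=z^TMz>0$. Since $(\kappa lI-M)(M-lI)\succeq0$,
$$(\kappa+1)ls\ge s^2+\kappa l^2\|z\|_2^2\ge2\sqrt\kappa\,ls\|z\|_2 .$$
This gives $\|v\|_2\le(\kappa-1)/(2\sqrt\kappa)$, a form of Wielandt's inequality [7]. Hence
$$\|v\|_1\le\sqrt k\,\frac{\kappa-1}{2\sqrt\kappa}=:1-\alpha,$$
and $\alpha>0$ exactly when $\kappa<\kappa_k$. The same bound applies to $\beta^*$. So Lemma 4 applies with $b=2$, $K=\kappa\sqrt k$ and a small constant $\delta$. For standardized Gaussian variables and $\delta\le1$, Lemma 1 of [18] and a union bound give
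$$\mathbb P(\|\widehat\Sigma-\Sigma\|_\infty>\delta)\le4p^2\exp(-n\delta^2/3200).\tag{12}$$
This proves (a).

*Part (b).* By Lemma 2, some $\iota\in\mathcal I$ has $Q^n(\mathcal E(\iota)^c)\ge1/(2k)$. Say $\iota=(A,j)$. For a local selector, $\mathcal E(A,j)$ depends only on the observations of $(Y,X_A,X_j)$, so it has the same probability under $P_{A,j}$ as under $Q$. By Lemma 3, $P_{A,j}$ belongs to the class, and success under it implies $\mathcal E(A,j)$.

*Part (c).* Lemma 2 holds for every data set, so some $\iota$ has $Q_\varepsilon^n(\mathcal E(\iota)^c)\ge1/(2k)$. Now apply Lemmas 5 and 3. ∎

## 5 Discussion

The log-determinant irrepresentability condition is strictly stronger than that of the Lasso. The Lasso condition, in turn, gives the exact worst-case limit of the convex neighborhood selectors considered here. Joint estimation can pass this limit, although Theorem 1 shows that the assumptions of [18] never certify that the $\ell_1$ penalty does so.

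Some restriction on the selector is necessary in Theorem 2. If a pilot estimate $\widetilde\beta$ is allowed, minimizing $\|\beta-\widetilde\beta\|_2^2+\lambda\|\beta\|_1$ thresholds it by a convex program. Our lower bounds accordingly concern exact recovery of a neighborhood in one stage. They do not cover data-driven tuning, nonsmooth losses, or the correction of errors by an AND or OR rule. We also leave open whether Theorem 1 remains true when the log-determinant condition is imposed only on symmetric matrices, rather than on all ordered pairs as in [18].

## Appendix A. Proofs of Lemma 4 and Corollary 1

*Lemma 4.* Let $\widehat\beta$ minimize the Lasso objective over $\mathbb R^N$. Put $h=\widehat\beta-\beta^*$ and $w=(\widehat\Sigma-\Sigma)(\widehat\beta-e_j)$. Off coordinate $j$, the gradient of the loss is $\Sigma h+w$. Optimality gives $\Sigma_{NN}h_N+w_N=-\lambda z$ with $\|z\|_\infty\le1$. Therefore
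$$\|h\|_\infty\le K(\lambda+\|w\|_\infty),\qquad 
\|w\|_\infty\le\delta(b+k\|h\|_\infty)\le\frac{\alpha\lambda}8+\frac\alpha{12}(\lambda+\|w\|_\infty).$$
It follows that $\|w\|_\infty\le\alpha\lambda/4$ and $\|h\|_\infty\le2K\lambda$, so the signs on $N$ are correct. At a non-neighbor $a$, the gradient is $w_a-\Sigma_{aN}(\Sigma_{NN})^{-1}(\lambda z+w_N)$. Its modulus is at most $(1-\alpha/2)\lambda$. By convexity, (1) holds with $\eta=\alpha\lambda/2$. ∎

*Corollary 1.* Fix $j$, and write $T=T_j$, $N=N_j$ and $K_0=K_\Gamma\bar\sigma$. Column $j$ of $(\Sigma_{TT})^{-1}$ is $\Theta_{Tj}=\Theta_{jj}(e_j-\beta^*)_T$. Theorem 1 thus gives $\Theta_{jj}(1+\|\beta^*\|_1)\le K_0$. Since $\Theta_{jj}\ge1/\bar\sigma$, we may take $b=K_0\bar\sigma$. Also $|\beta^*_a|\ge\theta_{\min}/K_0$ for $a\in N$. The identity
$$(\Sigma_{NN})^{-1}=[(\Sigma_{TT})^{-1}]_{NN}-\Theta_{jj}\beta_N^*(\beta_N^*)^T$$
allows $K=K_0(1+b)$. Now apply Lemma 4 with $k=d$, using $\mu_{\rm NS}\le1-\alpha$. ∎

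## Appendix B. Proof of Lemma 5

We use the second moment method for mixtures [8]. Constants depend only on $(k,\theta)$. Take $\iota=(A,j)$, and put $Z=(Y,X_A,X_j)$, $H=B\setminus\{j\}$ and $r=|H|=k-1\ge2$. There are $q=p-k-2$ coordinates outside $Z$.

Let $\bar Q$ be obtained from $Q_\varepsilon$ by permuting these $q$ coordinates uniformly at random. Permuting them separately within each observation leaves $F$ unchanged on $\mathbb R^{A\cup\{j\}}$. Hence $Q_\varepsilon^n(\mathcal E(\iota))=\bar Q^n(\mathcal E(\iota))$.

Let $\bar P$ give $Z$ its law under $Q_\varepsilon$, with the other $q$ coordinates independent standard normals. The covariance of $Z$ under $Q$ is nonsingular, so $\mathrm{KL}(\bar P\|P_\iota)\le C\varepsilon^2$. By Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$, it suffices to prove that $\chi^2(\bar Q\|\bar P)\le C/p$.

The variables in $H$ are exchangeable given $Z$. For a set $J$ of $s\le r$ outside coordinates, let $\Lambda_J$ be the conditional density under $Q_\varepsilon$ of $s$ of these variables given $Z$, evaluated at $x_J$ and divided by the standard normal density. Then $d\bar Q/d\bar P$ is the average of $\Lambda_J$ over all $J$ of size $r$. Integrating out the coordinates not shared by $J$ and $J'$ gives
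$$\mathbb E_{\bar P}[\Lambda_J\Lambda_{J'}]=\mathbb E_{\bar P}[\Lambda_{J\cap J'}^2]=:c_{|J\cap J'|}.$$
Here $c_0=1$. A Gaussian integral gives
$$c_s=\prod_i[\lambda_i(2-\lambda_i)]^{-1/2},\tag{13}$$
provided that all $\lambda_i<2$. The $\lambda_i$ are the eigenvalues of the covariance of $Z$ and $s$ variables of $H$ under $Q_\varepsilon$, relative to their covariance under $\bar P$.

We claim that $\lambda_i\le2-\rho$. First take $\varepsilon=0$. Let $L$ be a linear form in $Z$, and write $h\in\mathbb R^H$ as $h_1+h_2$, with $h_1$ constant and $h_2$ of zero sum. The variable $h_2^TX_H$ has variance $(1+\rho)\|h_2\|_2^2$, and by exchangeability it is uncorrelated with $L$ and $h_1^TX_H$. The variance of $h_1^TX_H$ is $(1-(r-1)\rho)\|h_1\|_2^2\le(1-\rho)\|h_1\|_2^2$. Cauchy–Schwarz and $\rho\le1/5$ now give
$$\operatorname{var}_Q(L+h^TX_H)\le(2-\rho)\big(\operatorname{var}_Q L+\|h\|_2^2\big).$$
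This matrix inequality persists when both covariances are mixed with $\varepsilon I$, which proves the claim.

The product $\prod_i\lambda_i$ is a ratio of determinants, and its denominator is at most one by Hadamard's inequality. The only linear relation under $Q$ is (11), and it involves every variable in $H$. So the numerator is at least $c$ when $s<r$, and at least $c\varepsilon$ when $s=r$. By (13), $c_s\le C$ for $s<r$, and $c_r\le C\varepsilon^{-1/2}=Cp$. For independent uniform $J,J'$ of size $r$, we conclude that
$$\chi^2(\bar Q\|\bar P)=\mathbb E\,c_{|J\cap J'|}-1\le\frac{Cr^2}{q}+Cp\binom qr^{-1}\le\frac{C'}p,$$
since $r\ge2$. ∎

## Appendix C. Proof of Proposition 1

Let $A=\{1,2\}$ and $B=\{3,4\}$. Let $U,\xi,\zeta,\zeta',\zeta''$ be independent $N(0,1/2)$ variables, and set $Y=U+\xi$ and $(X_1,X_2)=(U+\zeta,U-\zeta)$. Define
$$(X_3,X_4)=(U+\zeta',U+\zeta'')\ \text{ under }P_A,\qquad (X_3,X_4)=(U+\zeta',U-\zeta')\ \text{ under }Q.$$
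All other variables are independent standard normals. Obtain $P_B$ from $P_A$ by interchanging $A$ and $B$, which leaves $Q$ unchanged. Under $P_A$ we have $\beta^*=\frac12\mathbf 1_A$, and the distinct eigenvalues of the covariance are $1$, $1/2$ and $(3\pm\sqrt7)/2$. The condition number is $8+3\sqrt7<16$.

Let $\mathcal E_A$ be the event that $F$ attains a finite minimum $f_A$ over $\mathbb R^A$ at a positive vector $\beta$, and that for some $\eta>0$ we have $F(\gamma)\ge f_A+\eta\|\gamma_B\|_1$ for all nonnegative $\gamma\in\mathbb R^{A\cup B}$. Define $\mathcal E_B$ likewise. Success under $P_A$ implies $\mathcal E_A$. The two events are disjoint, since together they give $f_B>f_A>f_B$.

Condition on the observations of $(Y,X_A)$, and let $\pi$ be the conditional probability of $\mathcal E_A^c$ under $P_A$. We claim that its conditional probability under $Q$ is at most $2\sqrt\pi$. If there is no positive minimizer, then $\pi=1$ and the claim is trivial. Otherwise fix one, and define $g$ and $\Phi$ as in Lemma 2.

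By the arguments for (9) and (10), $\mathcal E_A$ holds exactly when, for some $\eta>0$, we have $\Phi(\gamma)\ge\eta\|\gamma_B\|_1$ for all nonnegative $\gamma\in\mathbb R^{A\cup B}$. By locality, $g_A$ is fixed by the conditioning. So this condition has the form $(g_3,g_4)\in\mathcal K$, where the fixed set $\mathcal K$ is closed under increasing either coordinate.

Also by locality, $g_j$ is a function of the observations of $X_j$ alone. Thus $g_3,g_4$ are conditionally independent under $P_A$, and they have the same conditional distribution functions $G_3,G_4$ under $P_A$ and $Q$. If $h\notin\mathcal K$, the quadrant below $h$ misses $\mathcal K$, so $G_3(h_3)G_4(h_4)\le\pi$. Hence $\mathcal E_A^c$ forces $G_j(g_j)\le\sqrt\pi$ for $j=3$ or $j=4$. Each of these events has probability at most $\sqrt\pi$, which proves the claim.

Jensen's inequality now gives
$$1\le Q^n(\mathcal E_A^c)+Q^n(\mathcal E_B^c)\le2\sqrt{P_A^n(\mathcal E_A^c)}+2\sqrt{P_B^n(\mathcal E_B^c)}.$$
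So one of the last two probabilities is at least $1/16$. ∎

## Appendix D. Proofs of Corollaries 2 and 3

*Corollary 2.* Consider the centered Gaussian laws for which $(X_A,X_B)$ satisfies exactly one linear relation $b^TX_A=b'^TX_B$, with $b,b'$ entrywise positive, and $Y=b^TX_A+\xi$ with independent noise of variance $\sigma^2>0$. They form a smooth manifold containing $Q$. For any $i\in A\cup B$, a coordinate system is given by $(b,b',\sigma^2)$ and the positive definite covariance of $X_{(A\cup B)\setminus\{i\}}$.

Taking marginals as in Section 4.4 defines maps $\phi_\iota$ from this manifold to $\mathcal G_\iota$. If $i\in B\setminus\{j\}$, then $\phi_{A,j}$ is a coordinate projection, and similarly for $\phi_{B,j}$. So preimages of null sets are null. By Lemma 3, there is a neighborhood $O$ of $Q$ on which all $2k$ marginal laws have condition number below $\kappa$.

The proof of Theorem 2(b) applies at every point of $O$. For each $n$, one of the $2k$ marginal laws has failure probability at least $1/(2k)$, so one of them does for infinitely many $n$. Thus $O$ is covered by the preimages of $2k$ failure sets, and these sets cannot all be null. ∎

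*Corollary 3(a).* In each block, restrict the selector of its node $Y$ to the coordinates of that block. Choose the labeling $\iota$ for which $\mathcal E(\iota)$ fails with probability at least $1/(2k)$. By locality, these $m$ events depend on different blocks, so they are independent.

*Corollary 3(b).* All laws in $\mathcal B_m$ have $\Theta\preceq\kappa I$ and the same $\theta_{\min}$. Put $\nu=1/(16\kappa^2)$, and let
$$\psi(t)=\nu\int_0^{|t|}(\theta_{\min}-s)_+\,ds$$
be the minimax concave penalty [22]. Define
$$R(\Omega)=-\log\det\Omega+\sum_{i\ne j}\psi(\Omega_{ij})\quad\text{for }0\prec\Omega\preceq3\kappa I,$$
and $R=\infty$ elsewhere. On this domain, $-\log\det$ is $1/(9\kappa^2)$-strongly convex in Frobenius norm. Since $\psi(t)+\nu t^2/2$ is convex, so is $R$.

Let $\widetilde\Theta$ be the unpenalized maximum likelihood estimate with support in $S$. It is computed block by block. Since $\Gamma_{SS}$ is invertible, the implicit function theorem shows that, near the truth, each block exists and depends continuously on the corresponding block of $\widehat\Sigma$. The true blocks are relabelings of one another. Hence there is $\delta>0$, independent of $m$, such that $\|\widehat\Sigma-\Sigma\|_\infty\le\delta$ implies
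$$\|\widetilde\Theta-\Theta\|_\infty<\theta_{\min}/2,\qquad 2\widetilde\Theta\prec3\kappa I,\qquad\|\widehat\Sigma-\widetilde\Theta^{-1}\|_\infty<\nu\theta_{\min}.$$

At $\Omega=2\widetilde\Theta$, the gradient of $\operatorname{tr}(\widehat\Sigma\Omega)-2\log\det\Omega$ is $\widehat\Sigma-\widetilde\Theta^{-1}$. It vanishes on $S$, and $\psi'(\Omega_{ij})=0$ on every edge. Off $S$, its entries are smaller in modulus than $\psi'(0+)=\nu\theta_{\min}$. So $2\widetilde\Theta$ is the unique minimizer, with strict dual feasibility, and it has the signs of $\Theta$. The claim follows from (12). ∎

## References

1. F. Bach. Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9, 2008.
2. M. Bogdan, A. Chojecki, I. Hejný, B. Kołodziejek and J. Wallin. Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.
3. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.
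4. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 2022.
5. D. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci.* 100, 2003.
6. J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9, 2008.
7. R. Horn and C. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.
8. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
9. J. Jia and B. Yu. On model selection consistency of the elastic net when $p\gg n$. *Statist. Sinica* 20, 2010.
10. J. Lee, Y. Sun and J. Taylor. On model selection consistency of regularized M-estimators. *Electron. J. Statist.* 9, 2015.
11. L. Lin, M. Drton and A. Shojaie. Estimation of high-dimensional graphical models using regularized score matching. *Electron. J. Statist.* 10, 2016.
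12. P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.
13. N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78, 2008.
14. N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 2006.
15. N. Meinshausen and B. Yu. Lasso-type recovery of sparse representations for high-dimensional data. *Ann. Statist.* 37, 2009.
16. Q. Mo. A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.
17. S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 2012.
18. P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. arXiv:0811.3628; *Electron. J. Statist.* 5, 2011.
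19. B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
20. M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.
21. M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika* 94, 2007.
22. C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 2010.
23. Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11, 2017.
24. P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2006.
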